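# EXPLAINING THE MONOTONIC SHAPLEY VALUE: A PROOF BY LINEAR INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The monotonic Shapley value (MShap) explains models whose features are ranked by importance. It is characterized by five axioms, and the existing proof builds a coefficient matrix by induction on the number of features. We give a direct proof. At the finitely many points that define the game, every admissible model agrees with a nonnegative combination of partial sums of its features. The axioms determine the attributions of a partial sum immediately. The proof needs no matrix, no induction and no separate reduction for zero features, and it shows that one of the five axioms is redundant. We also show that the original proof's convention, that attributions depend on the model only through the game, cannot be removed.

## 1 INTRODUCTION

An attribution method divides the prediction of a model among its features. Domain knowledge sometimes ranks these features: in credit scoring, a long delinquency should count at least as much as a short one. The baseline Shapley value can reverse this ranking when attributions are measured per unit (Chen, 2023). The paper *Fairly Explaining Monotonic Models: A New Shapley Value* (Anonymous, n.d.), cited below as FEMM, introduces MShap to prevent such reversals. Its main result, Theorem 4.7, characterizes MShap by five axioms.

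Our question is: **Can the formula for MShap be read directly from the axioms?** It can, once the model is replaced by a linear model that defines the same game. Appendix A.1 proves both existence and uniqueness from the definitions alone.

**Related Work.** The only earlier proof we know is in Appendix A.2 of FEMM. It verifies the axioms in separate lemmas and writes an unknown attribution as a matrix times a vector of model evaluations. It then derives three constraints on the matrix, solves the two-feature case, extends the matrix inductively, and treats zero features by a further reduction. We replace the matrix argument with one telescoping sum. For existence, we obtain the dummy and symmetry properties from a single inequality.

The idea of determining a value on elementary games and extending by linearity is due to Shapley (1953), and our partial sums play the role of his unanimity games. Sharing successive increments among nested groups is familiar from airport games (Littlechild & Owen, 1973) and river cleaning problems (Ni & Wang, 2007; Gómez-Rúa, 2013). Proportional sharing within a group underlies weighted Shapley values (Kalai & Samet, 1987). Bergantiños & Lorenzo (2025) characterize such a sharing rule by additivity, a null axiom and a proportionality axiom. Our contribution is the interpolation that makes this classical strategy apply to FEMM's axioms, whose hypotheses concern the whole model.

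## 2 PRELIMINARIES

### 2.1 INDIVIDUAL AND PAIRWISE MONOTONICITY

As in Section 4 of FEMM, there are $m$ features with values in $\mathbb R_+=[0,\infty)$, and the baseline is $\mathbf 0$. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors, and set $\mathbf e_{m+1}=\mathbf 0$.

**Definition 2.1** (Admissible Models). *The class $\mathcal F_m$ consists of all $f:\mathbb R_+^m\to\mathbb R$ with $f(\mathbf 0)=0$ and*

$$f(\mathbf y+t\mathbf e_k)\ge f(\mathbf y+t\mathbf e_l)\qquad(1\le k<l\le m+1,\ \ \mathbf y\in\mathbb R_+^m,\ \ t\ge0).\tag{1}$$

For $l\le m$, this is strong pairwise monotonicity of feature $k$ over feature $l$. For $l=m+1$, it is individual monotonicity. FEMM imposes the pairwise condition on consecutive features, which is equivalent by chaining. The class is closed under nonnegative linear combinations, and no continuity is assumed.

Given $f$, write $k\sim l$ if (1) is an equality for all $\mathbf y$ and $t$. For $l\le m$, this says that $f$ depends on the two features only through their sum, and we call them *symmetric*. For $l=m+1$, it says that $f$ ignores feature $k$, and we call $k$ a *dummy*.

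### 2.2 ATTRIBUTION AND AXIOMS

A baseline attribution method (BAM) assigns a vector $\mathbf A(\mathbf x,f)\in\mathbb R^m$ to each explicand $\mathbf x\in\mathbb R_+^m$ and model $f\in\mathcal F_m$, for every $m$. FEMM's five axioms are as follows.

- **Completeness:** $\sum_iA_i(\mathbf x,f)=f(\mathbf x)$.
- **Linearity:** $\mathbf A(\mathbf x,\alpha f+\beta g)=\alpha\mathbf A(\mathbf x,f)+\beta\mathbf A(\mathbf x,g)$ for $\alpha,\beta\in\mathbb R$, whenever all three models are admissible.
- **Dummy(b):** (i) $A_i=0$ if $i$ is a dummy or $x_i=0$. (ii) If $x_i=0$, then deleting feature $i$ and restricting $f$ to $y_i=0$ leaves the other attributions unchanged.
- **Symmetry(b):** $A_k/x_k=A_l/x_l$ if $k,l$ are symmetric and $x_k,x_l>0$.
- **Average Strong Pairwise Monotonicity (ASPM):** $A_k/x_k\ge A_l/x_l$ if $f$ is strongly monotonic in feature $k$ over feature $l$ and $x_k,x_l>0$.

## 3 STRONG MONOTONIC GAMES

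### 3.1 MOTIVATION

A linear model $\sum_i a_iy_i$ has the natural attributions $a_ix_i$. A strong monotonic game records $m$ evaluations of a model besides the baseline, and a linear model has $m$ coefficients with which to match them. We will see that MShap is the natural attribution of a matching linear model.

### 3.2 MONOTONIC SHAPLEY VALUE

For an explicand $\mathbf x$ and $1\le j\le m$, put

$$s_j=x_1+\dots+x_j,\qquad \mathbf p_j=(0,\dots,0,s_j,x_{j+1},\dots,x_m),\qquad \mathbf p_{m+1}=\mathbf 0.$$

The *strong monotonic game* $(\mathbf x,f,\mathbf w)$ has the vector $w_j=f(\mathbf p_j)$, $1\le j\le m+1$, in place of a characteristic function. In particular, $w_1=f(\mathbf x)$ and $w_{m+1}=0$.

**Definition 3.1** (Value). *A value for strong monotonic games is a BAM that depends only on $\mathbf x$ and $\mathbf w$.*

This is the setting of FEMM's uniqueness theorem. Its proof begins by writing the unknown attribution at $\mathbf x$ as a matrix times $\mathbf w$, so every mapping considered there is a value. We do not assume the matrix form.

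**Definition 3.2** (MShap; FEMM, Definition 4.1 and Appendix A.2). *Let $c_j=(w_j-w_{j+1})/s_j$ if $s_j>0$, and $c_j=0$ otherwise. MShap is*

$$\phi_i(\mathbf x,f)=a_ix_i,\qquad\text{where}\quad a_i=\sum_{j=i}^m c_j.\tag{2}$$

The first sentence of the next statement is Theorem 4.7 of FEMM, and the second strengthens it.

**Theorem 3.3.** *Exactly one value for strong monotonic games satisfies the five axioms of Section 2.2, namely MShap. Uniqueness holds even without ASPM and dummy(b)(ii).*

FEMM's statement says "mapping" and leaves the dependence on $\mathbf w$ implicit. The word cannot be read as "arbitrary BAM", because the statement would then be false.

**Proposition 3.4.** *There is a BAM other than MShap that satisfies all five axioms.*

The proofs are in Appendices A.1 and A.2.

**Example 3.5.** Take $f(\mathbf y)=(2y_1+y_2)^2$ and $\mathbf x=(1,1)$. Then $\mathbf w=(9,4,0)$ and $(c_1,c_2)=(5,2)$. The linear model $5y_1+2(y_1+y_2)=7y_1+2y_2$ has the same $\mathbf w$, and MShap is $(7,2)$.

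## 4 THE TWO-STEP GENERALIZED VALUE

FEMM's Theorem 5.3 follows at once. Suppose a model has a block $P$ of $m$ ranked features and a set $Q$ of other features. For each $S\subseteq Q$, assume that the subgame model

$$g_S(\mathbf y)=f(\mathbf y,\mathbf x_S,\mathbf x'_{Q\setminus S})-f(\mathbf 0,\mathbf x_S,\mathbf x'_{Q\setminus S})$$

lies in $\mathcal F_m$, where $\mathbf x'$ is the baseline. The first step fixes the attributions on $Q$ by the baseline Shapley value, with $P$ as one player. The second step is *consistent* with a value $\mathbf A$ on the subgames if each $j\in P$ receives

$$\Phi_{P,j}=\sum_{S\subseteq Q}\frac{|S|!\,(|Q|-|S|)!}{(|Q|+1)!}\,A_j(\mathbf x_P,g_S).\tag{3}$$

The generalized monotonic Shapley value (GMShap) is the case $\mathbf A=\boldsymbol\phi$.

**Corollary 4.1.** *Given the first step, GMShap is the only consistent attribution whose subgame value satisfies the five axioms.*

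Indeed, by Theorem 3.3, the value in (3) satisfies these axioms exactly when $\mathbf A=\boldsymbol\phi$.

## 5 CONCLUSION AND DISCUSSION

The per-unit attributions of MShap are the coefficients of a linear interpolant of the model. This gives a short proof of its characterization and shows that ASPM follows from the other axioms. Proposition 3.4 marks the limit of the result: the axioms determine how to divide a prediction once the evaluation points $\mathbf p_j$ are chosen, but choosing those points remains a modeling decision.

## A APPENDIX

### A.1 PROOF OF THEOREM 3.3

Fix $\mathbf x$ and $f$. Since $\mathbf p_{j+1}=\mathbf p_j-s_j\mathbf e_j+s_j\mathbf e_{j+1}$, inequality (1) gives $w_j\ge w_{j+1}$, with equality if $s_j=0$. Hence $c_j\ge0$ and $c_js_j=w_j-w_{j+1}$ for every $j$.

**Uniqueness.** Let $\mathbf A$ be a value satisfying completeness, linearity, symmetry(b) and dummy(b)(i). Consider the admissible model $u_j(\mathbf y)=y_1+\dots+y_j$. Features with $i>j$ or $x_i=0$ receive zero by dummy(b)(i). By completeness and symmetry(b), the remaining features share $s_j$ in proportion to their sizes, which sum to $s_j$. So $A_i(\mathbf x,u_j)$ is $x_i$ for $i\le j$ and zero for $i>j$.

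The model $L=\sum_jc_ju_j$ is admissible because $c_j\ge0$. Since $u_j(\mathbf p_k)$ is $s_j$ for $j\ge k$ and zero for $j<k$,

$$L(\mathbf p_k)=\sum_{j=k}^m c_js_j=\sum_{j=k}^m(w_j-w_{j+1})=w_k.\tag{4}$$

Thus $f$ and $L$ have the same $\mathbf w$, and

$$A_i(\mathbf x,f)=A_i(\mathbf x,L)=\sum_{j=1}^mc_jA_i(\mathbf x,u_j)=x_i\sum_{j=i}^mc_j=\phi_i(\mathbf x,f).$$

**Existence.** *Linearity and completeness.* For fixed $\mathbf x$, formula (2) is a linear function of $\mathbf w$, so $\boldsymbol\phi$ is a linear value. By (4) with $k=1$, we have $\sum_i\phi_i=L(\mathbf x)=f(\mathbf x)$.

*Symmetry(b) and dummy(b)(i).* Suppose $k\sim l$, where $k<l\le m+1$. Put $\mathbf y=\sum_{i=l}^mx_i\mathbf e_i$. Moving the contents of coordinates $k+1,\dots,l-1$ of $\mathbf p_k$ into coordinate $k$ cannot decrease $f$, so

$$w_k\le f(\mathbf y+s_{l-1}\mathbf e_k)=f(\mathbf y+s_{l-1}\mathbf e_l)=w_l.\tag{5}$$

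As $\mathbf w$ is nonincreasing, $c_k=\dots=c_{l-1}=0$. For $l\le m$, this gives $a_k=a_l$, which is symmetry(b). For $l=m+1$, it gives $a_k=0$, so a dummy receives zero. A feature with $x_i=0$ receives zero by (2).

*ASPM.* For $k<l\le m$, we have $a_k\ge a_l$ because $c_j\ge0$. If $f$ is also strongly monotonic in $l$ over $k$, then $k\sim l$, so $a_k=a_l$.

*Dummy(b)(ii).* If $x_i=0$, every $\mathbf p_j$ with $j\ne i$ has zero $i$th coordinate. Deleting feature $i$ therefore just removes $s_i$ and $w_i$ from their lists. For $i=1$, this drops $c_1$. For $i>1$, it replaces $c_{i-1},c_i$ by their sum, since $s_{i-1}=s_i$. In both cases, every $a_j$ with $j\ne i$ is unchanged. $\square$

**Remark A.1** (Other Domains). The proof applies verbatim to nonnegative integer features. It also applies on a box $[\mathbf 0,\mathbf b]$ with all $b_i>0$, with (1) imposed inside the box, at every explicand for which $\mathbf w$ is defined. Only the derivation of (5) could leave the box. There, first move $s_k$ from coordinate $k$ to $l$, and then move the intermediate coordinates through $k$ to $l$ in portions of size at most $b_k$. (Moving an amount to $m+1$ means discarding it.) This leads from $\mathbf p_k$ to $\mathbf p_l$ inside the box without decreasing $f$, so again $w_k\le w_l$.

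### A.2 PROOF OF PROPOSITION 3.4

Apply MShap to each half of the change from $\mathbf 0$ to $\mathbf x$:

$$\boldsymbol\psi(\mathbf x,f)=\boldsymbol\phi(\mathbf x/2,f)+\boldsymbol\phi(\mathbf x/2,\tilde f),\qquad \tilde f(\mathbf y)=f(\mathbf x/2+\mathbf y)-f(\mathbf x/2).$$

The model $\tilde f$ is admissible and depends linearly on $f$. It inherits every dummy, symmetry and strong pairwise monotonicity relation of $f$. When $x_i=0$, forming $\tilde f$ commutes with deleting feature $i$. Both summands use the explicand $\mathbf x/2$, so $\boldsymbol\psi$ inherits linearity, dummy(b), symmetry(b) and ASPM from $\boldsymbol\phi$. It is complete because $f(\mathbf x/2)+\tilde f(\mathbf x/2)=f(\mathbf x)$.

Now take $f(\mathbf y)=y_1(y_1+y_2)$, which is admissible because both factors are nonnegative and admissible. At $\mathbf x=(2,2)$, we have $\mathbf w=(8,0,0)$ and $\boldsymbol\phi(\mathbf x,f)=(8,0)$. At $\mathbf x/2=(1,1)$, the models $f$ and $\tilde f$ have $\mathbf w=(2,0,0)$ and $\mathbf w=(6,2,0)$, respectively. Therefore

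$$\boldsymbol\psi(\mathbf x,f)=(2,0)+(5,1)=(7,1)\ne\boldsymbol\phi(\mathbf x,f).\qquad\square$$
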